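# CHEBYSHEV'S INEQUALITY IS NEARLY OPTIMAL FOR SUMS OF BOUNDED RANDOM VARIABLES WITH A DEPENDENCY GRAPH

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $S$ be a sum of random variables which are bounded by $b$ and have a dependency graph with degrees less than $D$, and let $\sigma^2=\operatorname{var}S$. For independent and for $m$-dependent summands, $S$ is approximately normal when $Db/\sigma$ is small. It is shown that this fails for dependency graphs when $D$ is allowed to grow. For every $t>0$ there are sums of zero-one variables with $D/\sigma$ arbitrarily small and $\Pr\{S-ES\ge t\sigma\}\ge 1/(t^2+3)$, whereas Chebyshev's upper bound is $1/(t^2+1)$. Hence there is no Bernstein inequality with variance $\sigma^2$, scale $Db$ and absolute constants. Moreover, every infinitely divisible law is a limit of sums with $Db\to0$.

## 1. Introduction

Two sets of vertices of a finite graph are called *separated* if they are disjoint and no edge joins them. The graph is a *dependency graph* for random variables $X_v$ indexed by its vertices if $(X_v)_{v\in A}$ and $(X_v)_{v\in B}$ are independent whenever $A$ and $B$ are separated. Suppose that all degrees are less than $D$, and let

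$$|X_v|\le b,\qquad S=\sum_v X_v,\qquad \sigma^2=\operatorname{var}S>0. \tag{1.1}$$

Without any assumption on the dependence, Chebyshev's one-sided inequality gives

$$\Pr\{S-ES\ge t\sigma\}\le \frac1{t^2+1},\qquad t>0. \tag{1.2}$$

Hoeffding [5] obtained exponential bounds for U statistics and $m$-dependent sums by writing them as averages of sums of independent variables. Janson [10] extended the method to dependency graphs. In these bounds the place of the variance is taken by a quantity such as $D\sum\operatorname{var}X_v$, which can exceed $\sigma^2$ by an arbitrary factor. Hoeffding himself regarded his bounds for dependent sums as crude.

A summand and all its neighbors together contribute at most $Db$ to $S$. One would therefore like to have

$$\Pr\{S-ES\ge x\}\le C\exp\Big(-\frac{x^2}{C(\sigma^2+Dbx)}\Big) \tag{1.3}$$

with an absolute constant $C$, and a central limit theorem under the sole condition

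$$Db/\sigma\to0. \tag{1.4}$$

Several results point in this direction. For U statistics of fixed order, Bernstein inequalities with the correct leading variance were proved by Arcones [1] and Maurer [12]. Janson [11] showed that (1.4) implies asymptotic normality for $m$-dependent sequences, however fast $m$ grows. For general graphs on $n$ vertices he had shown [8] that it suffices to have $(n/D)^{1/k}Db/\sigma\to0$ for some fixed $k$. Janisch and Lehéricy [7, Theorem 2.1] bound the Kolmogorov distance to the normal law by a constant times

$$\max\Big\{\frac{D^2}{\sigma^3}\sum_v E|X_v|^3,\ \frac{Db}{\sigma}\Big\}. \tag{1.5}$$

See [3] and [6] for more recent bounds. These general results involve the number of summands or sums of their moments, and they give no information when enough cancellation makes $\sigma$ small.

We shall see that (1.3) is false, that (1.4) does not imply normality, and that (1.4) permits almost no improvement of (1.2). The results are stated in section 2. In section 3 they are reduced to the construction of a sum which is constant except for a rare jump much larger than $Db$. Rare large jumps are known to be the obstacle to deducing normality from zero-free regions of generating functions [13]. The difficulty here is to produce them from small summands with exact independence. This is done in sections 4 to 6.

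The following known facts will be used.

**(A)** On every finite set there is an expander, that is, a graph whose degrees are bounded above, and whose edge expansion and Laplacian spectral gap are bounded below, by positive absolute constants. Its diameter is at most logarithmic. The Cartesian product of two expanders has the same properties. See [4].

**(B)** If $f$ is a polynomial of degree at most $j$ in Gaussian variables and $a\ge2$, then $\|f\|_a\le C_{a,j}\|f\|_2$ [9, Chapter 5].

**(C)** For a standard Gaussian vector and weakly differentiable $f$, we have $E|f-Ef|\le C\,E|\nabla f|$ [14].

**(D)** The exponential moments of the sum of a sample without replacement do not exceed those for sampling with replacement [5, Theorem 4].

## 2. Sums with a dependency graph

**Theorem 1.** *For every $t>0$ and $\eta>0$ there are an integer $D$ and finitely many zero-one random variables, having a dependency graph with degrees less than $D$, such that $D\le\eta\sigma$ and*

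$$\Pr\{S-ES\ge t\sigma\}\ge\frac1{t^2+3}. \tag{2.1}$$

The ratio of the bounds in (2.1) and (1.2) tends to 1 as $t\to\infty$. With $\eta=1/t$, inequality (1.3) would bound the probability in (2.1) by $C\exp(-t^2/2C)$. Thus (1.3) is false for every $C$.

**Theorem 2.** *For every $\lambda>0$ there is a sequence of sums of zero-one random variables with dependency graphs such that $D/\sigma\to0$ and $(S-ES)/\sigma$ converges, in distribution and with all moments, to $(Y-\lambda)/\sqrt\lambda$, where $Y$ is Poisson with mean $\lambda$.*

In particular the first term in (1.5) cannot be omitted, even if the second is replaced by any function of $Db/\sigma$ which tends to zero with its argument. The Lindeberg condition of [11, Theorem 1.4], with $D$ in place of $m$, holds trivially in these examples. Hence that theorem does not extend from sequences to graphs.

**Theorem 3.** *Every infinitely divisible law on the line is the limit in distribution of a sequence of sums (1.1) with dependency graphs and with $Db\to0$.*

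The degrees in the examples are very large, and nothing is asserted about a fixed $D$.

It matters that independence is required for all separated pairs of sets. If one asks only that each single variable be independent of its non-neighbors, nonnormal limits are easy to obtain. For instance, take the pairs $(\xi_i,\xi_0\xi_i)$ on a matching, where the $\xi_i$ are independent signs.

## 3. Proofs of the theorems of section 2

The *distance* between two finite measures on the line will mean the largest difference of their integrals over functions bounded by 1 with Lipschitz constant at most 1.

**Lemma 1.** *There is an absolute constant $C_*$ with the following property. Let $r\ge3$ be an integer, let $\eta>0$, and let $\pi$ be a probability density on $[0,1]$ which is bounded and bounded away from zero. Then there exist a graph with degrees less than $D$, numbers $t_*\ge rD/C_*$ and $s_*$, and a positive measure $\pi'$ on $[-1,1]$ within distance $\eta$ of $\pi$, such that the following holds.*

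*For every sufficiently small $\varepsilon>0$ there are zero-one variables with this dependency graph for which $W=(S-s_*)/t_*$ lies in $[-1,1]$ and, for every function $f$,*

$$Ef(W)=f(0)+\varepsilon\int(f-f(0))\,d\pi'+O(\varepsilon^2). \tag{3.1}$$

The lemma is proved in sections 4 to 6.

To prove Theorem 2, add $\lfloor\lambda/\varepsilon\rfloor$ independent copies of $W$. This does not change $D$. By (3.1), as $\varepsilon\to0$ the logarithm of the moment generating function at $u$ tends to $\lambda\int(e^{ux}-1)\,d\pi'(x)$. Now let $r\to\infty$ and $\eta\to0$, and let $\pi$ concentrate at 1. Along a diagonal sequence the moment generating functions converge everywhere to that of $Y$. So the laws and the moments converge. In particular $\sigma/t_*\to\sqrt\lambda$, whence $D/\sigma\to0$.

For Theorem 1 take $\lambda=1/(t^2+2)$. Then $(1-\lambda)/\sqrt\lambda>t$ and

$$\Pr\{Y\ge1\}=1-e^{-\lambda}>\frac{\lambda}{1+\lambda}=\frac1{t^2+3}.$$

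For Theorem 3, consider the class of limits of sums with $Db\to0$. It contains the standardized Poisson laws. It is closed under weak limits, under multiplication by constants, and under translation, since we may add many small constant summands.

It is also closed under convolution. Given independent families with parameters $(D,b)$ and $(D',b')$, split each variable of the first into $D'$ equal parts and each variable of the second into $D$ equal parts. For the union, the product of the two parameters is $\max(Db,D'b')$. Thus the class contains all translated finite linear combinations of independent Poisson variables. These are dense among the infinitely divisible laws.

## 4. An approximate solution with Gaussian noise

For a set $A$ of vertices, $\partial A$ is the set of its neighbors outside $A$, and $A^\perp$ is the complement of $A\cup\partial A$. The marginal of a signed measure $\nu$ on $A$ is $\nu_A$. A *flow* assigns a number to each edge, the edges being given fixed orientations. Its *divergence* at a vertex is the inflow minus the outflow, so the divergences add up to zero.

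Fix $r$, $\pi$ and $\eta$. Let $n$ be a large multiple of $2r$, and put

$$\ell=\lceil\ln n\rceil,\qquad T_0=r\ell^3/20 .$$

Constants $C,c$ may depend on $r$ and $\pi$ unless called absolute. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$.

Let $U$ be a set of $n$ *sites*, divided into *blocks* of size $r$. Let $H$ be the union of an expander $H_0$ on $U$ and the complete graphs on the blocks. Let $\gamma$ be the law of the divergence of a flow on $H$ with independent standard normal values. It is carried by the hyperplane where $s(x)=\sum x_u$ vanishes. Its covariance $\Sigma$ is the Laplacian of $H$, which is bounded below on that hyperplane.

We first find a measure under which the sum is spread over $[0,T_0]$, although small sets of sites behave almost as under $\gamma$.

**Lemma 2.** *For large $n$ there is an absolutely continuous signed measure $p$ on $\mathbb R^U$, of total variation at most 2, carried by $\{\max|x_u|\le\ell^2/8,\ |s|\le T_0\}$, with these properties.*

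*(a) Its negative part on $\{s>0\}$ is negligible. Its image under $s/T_0$ differs negligibly from $\pi$ in variation.*

*(b) If $0<|A|<r$ and $B=A^\perp$, the variation of $p_{A\cup B}-\gamma_A\otimes p_B$ on $\{\sum_Bx_u>0\}$ is at most $n^{-7r}$.*

**Proof.** Put $\theta_u=-\partial/\partial x_u$, $\bar\theta=n^{-1}\sum\theta_u$ and $\varphi_u=\theta_u-\bar\theta$. Let $e_j$ be the average over the blocks of the $j$th elementary symmetric polynomial in the variables of the block. Since $e_1(\varphi)=0$,

$$\Psi:=e_r(\theta)-\bar\theta^{\,r}=\sum_{j=2}^r\bar\theta^{\,r-j}e_j(\varphi). \tag{4.1}$$

Write $x=g+(s/n)\mathbf 1$ with $g$ in the hyperplane, and let $\langle f\rangle$ denote the measure $f(s)\,ds\,\gamma(dg)$. On such measures $\bar\theta$ acts as $-d/ds$, and the $\varphi_u$ act on $\gamma$.

Let $f_0(s)=\pi(s/T_0)/T_0$, extended by zero. Let $f_{i+1}$ be obtained from $sf_i(s)/r$ by integrating $r-1$ times from $s$ to $\infty$, so that

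$$sf_i=r\bar\theta^{\,r-1}f_{i+1}. \tag{4.2}$$

The derivatives of $f_i$ of order at most $i(r-1)$ vanish for $s>T_0$ and are bounded by $C(T_0+|s|)^C$. With $K=16r$ define

$$\tilde p=\sum_{i=0}^K\frac{\Psi^i}{i!}\langle f_i\rangle .$$

A homogeneous polynomial of bounded positive degree in $\varphi$, applied to $\gamma$, multiplies it by a Hermite polynomial of mean zero. By the lower bound on $\Sigma$, the $L^2(\gamma)$ norm of this multiplier is at most $C$ times the Euclidean norm of the coefficients. For $e_j$ that norm is $O(n^{-1/2})$, and for a product of $i$ such factors it is $O(n^{-i/2})$.

Consequently the density of $\tilde p$ with respect to $ds\,\gamma(dg)$ is $f_0(s)$ plus a bounded number of terms $a(s)w(g)$, where $w$ is a polynomial of bounded degree and

$$|a(s)|\le C(T_0+|s|)^C\,1_{\{s\le T_0\}},\qquad Ew=0,\qquad \|w\|_2\le Cn^{-1/2}. \tag{4.3}$$

Let $p$ be the restriction of $\tilde p$ to the set named in the lemma. The part removed from $\{s\ge-T_0\}$ has $\max|g_u|\ge\ell^2/9$ and is negligible. The part removed from $\{s<-T_0,\ \sum_Bx_u>0\}$ is also negligible, since there $|g_u|\ge c|s|$ for one of the boundedly many $u\notin B$. As $f_0\ge c/T_0$ on $[0,T_0]$, assertion (a) and the bound on the variation follow from (4.3) and (B). It remains to prove (b) for $\tilde p$, with a bound $o(n^{-7r})$.

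We use Stein's operator $\mathcal D_u=x_u-(\Sigma\theta)_u$. It satisfies $\mathcal D_u\langle f\rangle=n^{-1}\langle sf\rangle$, and its commutator with a polynomial in $\theta$ is the derivative of that polynomial with respect to $\theta_u$. By (4.1) and (4.2) the terms containing $r\bar\theta^{\,r-1}/n$ cancel in pairs, and

$$\mathcal D_u\tilde p=\frac{\partial e_r}{\partial\theta_u}\sum_{i<K}\frac{\Psi^i}{i!}\langle f_{i+1}\rangle+\frac{\Psi^K}{n\,K!}\langle sf_K\rangle . \tag{4.4}$$

By the estimates above, the last term has variation at most $C\ell^Cn^{-K/2}$ on $\{\sum_Bx_u>0\}$.

Let $u\in A$. Since $|A|<r$, the block of $u$ contains a site $u'\in\partial A$, and $\theta_{u'}$ divides $\partial e_r/\partial\theta_u$. The first term on the right of (4.4) therefore disappears when the coordinates in $\partial A$ are integrated out.

Identify marginals with their densities, and let $\Sigma_A$ be the covariance of $\gamma_A$. We have shown that the vector

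$$(x_A+\Sigma_A\nabla_A)\,\tilde p_{A\cup B}=\gamma_A\,\Sigma_A\nabla_A(\tilde p_{A\cup B}/\gamma_A)$$

has $L^1$ norm at most $C\ell^Cn^{-8r}$ on $\{\sum_Bx_u>0\}$. The matrix $\Sigma_A$ is a positive definite integer matrix of bounded size with bounded entries, so its inverse is bounded. Applying (C) for each fixed $x_B$ gives (b). ∎

## 5. An exact signed solution

**5a. Coding.** Put

$$m=n^3,\qquad h=\lceil n^{5/2}\rceil,\qquad \Delta=m\ell,\qquad T=r\Delta/20 .$$

An integer $q$ will be chosen after $n$, sufficiently large and sufficiently divisible. No constant depends on $q$.

Each site is replaced by $m+r$ *coordinates*. Of these, $m$ are *bits*, with values 0 (empty) and $q$ (full), and $r$ are *shares*, with values in $\{0,\dots,q-1\}$. Let $V$ be the set of coordinates and $N=|V|$. From now on

$$s(x)=\sum_v x_v-nqm/2 .$$

The *state* of a site consists of an integer total $y$ with $|y-qm/2|\le qm/8$ and an ordering of its bits. A state is *coded* as follows. The first $r-1$ shares are independent and uniform. The last is chosen so that the sum of the shares is congruent to $y$ modulo $q$. Then bits are filled, in the given order, until the coordinates of the site add up to $y$. Different sites are coded independently. As in additive secret sharing, any $r-1$ shares are uniform. The number of full bits is between $m/4$ and $3m/4$.

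There is a graph $G$ on $V$ with degrees at most $3\Delta$ and the following properties.

- **(G1)** Coordinates whose sites are at distance at most 5 in $H$ are adjacent.
- **(G2)** Every set $J$ with $|J|\le r$ has at least $|J|\Delta/2$ bits in $\partial J$.
- **(G3)** Of two separated sets, at least one has at most $h$ elements.

Indeed, (G1) requires degrees of at most $Cm\le\Delta$. Add each further edge independently with probability $\ell/n$. The degree bound and (G2) fail with probability at most $CN^re^{-c\Delta}$, and (G3) fails with probability at most $N^{2h}e^{-\ell h^2/n}$.

By (G3), a set whose components all have at most $h$ elements has at most $3h$ elements. Otherwise its components could be divided into two groups of more than $h$ elements each.

Let $\kappa=qm/\ell^2$. Take independent standard normal variables $g_e$ on the edges of $H$, conditioned on $|g_e|\le\ell$. Let the totals be $qm/2$ plus the divergence of the flow $\lfloor\kappa g_e\rfloor$, and let the orderings be independent and uniform. Denote this law of the states by $\hat P$, and its coding by $P$. Then $s=0$ under $P$, and $G$ is a dependency graph for $P$. If $\omega_J$ is the uniform law on the possible values of the coordinates in $J$, then

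$$c\,\omega_J\le P_J\le C\,\omega_J\qquad(|J|<r). \tag{5.1}$$

Call a family of orderings *good* if, whenever $|J|\le r$, at least $|J|\Delta/10$ bits of $\partial J$ are among the first $m/4$ of their sites. By (G2) and (D), uniform orderings are good except with negligible probability.

Define a signed measure $\hat\mu$ on states in three steps. First take the image of $p$ under $y_u=qm/2+\lfloor\kappa x_u\rfloor$, together with independent orderings conditioned to be good. Next delete the negative part on $\{s>0\}$. Finally add a negligible positive measure, with good orderings, which charges each of the values $s=1,\dots,Tq$. Note that $\kappa T_0=Tq$, so $s\le Tq$ on the support.

For a set $A$ of fewer than $r$ sites and $B=A^\perp$ in $H$, we claim that

$$\hat\mu_{A\cup B}-\hat P_A\otimes\hat\mu_B\ \text{ has variation at most } 2n^{-7r}\text{ on }\Big\{\sum_B(y_u-qm/2)>0\Big\}. \tag{5.2}$$

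By Lemma 2 it suffices to compare rounding a Gaussian flow with rounding its divergence on $A$, since all the other changes are negligible. Choose a forest of $|A|$ edges connecting each site of $A$ to the complement of $A$, and condition on the remaining edges. The map from the values on the forest to the divergence on $A$ is unimodular. The two probabilities of a lattice point are thus integrals of the same Gaussian density over cells of equal volume, both lying in a ball of radius $O(1/\kappa)$. The variation distance tends to zero as $q\to\infty$, which proves (5.2).

Let $\mu$ be the coding of $\hat\mu$, and let $\Omega$ be the set of all codings of states in the support of $\hat\mu$. Suppose that $J\ne\emptyset$, that $x'$ agrees with a point of $\Omega$ on $J^\perp$, and that $x'$ has at most $3h+r$ full bits in $J\cup\partial J$. Since the orderings are good,

$$s(x')\le q\big(T-\min(|J|,r)\Delta/10+3h+r+nr\big). \tag{5.3}$$

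This is less than $Tq$, and it is negative if $|J|\ge r$.

**5b. A projection.** Let $\mathcal A$ be the family of nonempty connected subsets of $V$ with at most $h$ elements. A signed measure $\nu$ is *admissible* if

$$\nu_{A\cup A^\perp}=P_A\otimes\nu_{A^\perp}\qquad(A\in\mathcal A). \tag{5.4}$$

Treating one component at a time, we then have $\nu_{A\cup B}=P_A\otimes\nu_B$ for all separated $A,B$ with $|A|\le h$.

Let $\lambda_v$ be the point mass at 0 if $v$ is a bit, and the uniform law if $v$ is a share. Write $\lambda_Y$ for the product over $v\in Y$. Define

$$R_A\nu=(\nu_{A\cup A^\perp}-P_A\otimes\nu_{A^\perp})\otimes\lambda_{\partial A}.$$

Subtracting $R_A\nu$ enforces (5.4) for $A$, and it does so on configurations in which the bits of $\partial A$ are empty. Fix an order on $\mathcal A$. A *cycle on $J$* is the application, in this order, of the operators $1-R_A$ with $A\in\mathcal A$ and $A\subset J$.

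**Lemma 3.** *After $|J|$ cycles on $J$, the resulting measure is annihilated by every $R_A$ with $A\in\mathcal A$, $A\subset J$.*

**Proof.** Make the signed measures on one coordinate into a commutative algebra with unit $\lambda_v$, in which the product of two measures of mass zero is zero. Take the tensor product of these algebras, with multiplication $\circ$. As in the Hoeffding decomposition, every element is uniquely a sum $f=\sum_Wf^W$, where $f^W$ has factors of mass zero on $W$ and units elsewhere. The operator $E_Y$ which replaces the coordinates in $Y$ by $\lambda_Y$ is a homomorphism. It deletes the terms with $W\cap Y\neq\emptyset$.

Since $P$ is the unit plus a nilpotent element, we may write $\nu=P\circ f$. Because $G$ is a dependency graph for $P$,

$$R_A\nu=(E_{\partial A}P)\circ f^{(A)},\qquad f^{(A)}=\sum_{W\cap A\ne\emptyset,\ W\cap\partial A=\emptyset}f^W .$$

Also $E_{\partial A}P=P\circ(1+g)$, where every term of $g$ meets $\partial A$. Thus $1-R_A$ replaces $f$ by $f-f^{(A)}-g\circ f^{(A)}$.

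Call $W$ *bad* if it has a component which belongs to $\mathcal A$ and lies in $J$, and call $|W\cap J|$ its *rank*. All terms of $f^{(A)}$ are bad. Suppose that the bad terms of rank less than $j$ vanish, as they do for $j=1$. Then no step changes a term of rank less than $j$.

The step $1-R_A$ removes all terms having $A$ as a component. A later step cannot recreate such a term of rank $j$. For it would come from a term indexed by a subset of the same rank, and that subset would also have $A$ as a component. So one cycle removes all bad terms of rank $j$, and the lemma follows by induction. ∎

Let $\Pi_J$ consist of $N$ cycles on $J$. Then $\Pi_V\nu$ is admissible for every $\nu$. Expand $\Pi_V$ into signed products of the $R_A$, and let $M_J$ be the sum of the products in which the union of the sets $A$ is $J$. Then

$$\Pi_V=\sum_JM_J,\qquad M_\emptyset=1,\qquad M_J=\sum_{I\subset J}(-1)^{|J\setminus I|}\,\Pi_I .$$

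We need two properties of $M_J$ for $J\ne\emptyset$.

First, each product in $M_J$ leaves $J^\perp$ unchanged, gives $\partial J$ the independent law $\lambda_{\partial J}$, and leaves at most $3h$ full bits in $J\cup\partial J$. To see the last point, let $Y$ be the set of coordinates already visited that may be full. The operator $R_A$ replaces $Y$ by $A\cup(Y\cap A^\perp)$, so the components of $Y$ never have more than $h$ elements.

Second, if $|J|<r$, then $M_J$ is a sum of at most $C$ signed nonempty products, each having at most $C$ factors $R_A$ with $A\subset J$. This follows from Lemma 3, by which $\Pi_I$ equals $|I|$ cycles on $I$.

**5c. Positivity and truncation.** We now identify finitely supported signed measures on $\mathbb Z^V$ with Laurent polynomials in variables $z_v$. A product without the sign $\circ$ or $\otimes$ means convolution.

**Lemma 4.** *For large $n$, and then large $q$, there is an admissible signed measure $Q$ of total mass zero on $\{0,\dots,q\}^V$, carried by $\{-N<s\le Tq\}$. Its restriction $Q^+$ to $\{s>0\}$ is nonnegative and charges each of the values $s=1,\dots,Tq$. The image of $Q^+$ under $s/(Tq)$ is within distance $\eta/2$ of $\pi$.*

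**Proof.** For each set of sites in (5.2), take the absolute value of the discrepancy on the indicated event. Its marginal on $B$ is the marginal of a positive measure on the support of $\hat\mu$. Add these positive measures and code the result. We obtain a positive measure $\rho$ on $\Omega$ of mass at most $2n^{-6r}$. For $0<|J|<r$ put

$$\rho^J=P_J\otimes\lambda_{\partial J}\otimes\rho_{J^\perp}.$$

Let $\chi_J$ be the indicator of $\sum_{J^\perp}x_v>(n-1)qm/2$. Then $(1-\chi_J)M_J\mu$ is carried by $\{s<0\}$, since $m/2>r+nr$. We claim that

$$|\chi_JM_J\mu|\le C\rho^J,\qquad |M_{J'}\rho^I|\le C\rho^J\quad\text{if } I\cup J'=J,\ I\neq\emptyset. \tag{5.5}$$

Given the states, the coordinates in $J$ are independent of those in $J^\perp$, and their law is at most $2^r\omega_J$. If $A\subset J$, then $\chi_J=1$ implies the event in (5.2) for the sites of $A$. Hence the marginals on $J\cup J^\perp$ of $\chi_JR_A\mu$ and of $\rho^I$ are bounded in absolute value by $C\omega_J\otimes\rho_{J^\perp}$. Each $R_{A'}$ with $A'\subset J$ commutes with $\chi_J$ and preserves such a bound up to a constant factor. The two properties of $M_J$ and (5.1) now give (5.5).

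Consider the admissible measure

$$Q_1=\Pi_V\Big(\mu+\sum_{0<|J|<r}C_{|J|}\,\rho^J\Big).$$

We have $R_A\rho^I=0$ for $A\subset I$, and so $M_{J'}\rho^I=0$ for $\emptyset\ne J'\subset I$. By (5.3), the terms $M_J\mu$ with $|J|\ge r$ and $M_{J'}\rho^I$ with $|I\cup J'|\ge r$ are carried by $\{s<0\}$, and all terms are carried by $\{s\le Tq\}$.

For a given $J$ with $|J|<r$ there are at most $4^r$ terms in (5.5) with $I\subsetneq J$. Choose the constants $C_1,C_2,\dots,C_{r-1}$ successively, so that $C_{|J|}\rho^J$ dominates these terms, with their coefficients, together with $\chi_JM_J\mu$. Then on $\{s>0\}$ the measure $Q_1-\mu$ is nonnegative and has mass at most $CN^rn^{-6r}=o(1)$. Subtract a multiple of $P$ from $Q_1$ to make its total mass zero. It now has all the required properties except the lower bound on $s$.

For a connected set $W$ with $|W|>h$, let $P^{(W)}$ be generated like $P$, except that all coordinates at the sites of $W$, and the flow on all edges at those sites, are set to zero. Its sum is constant. Consider the measures

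$$P^{(W)}\prod_{v\in W}(z_v-1)z_v^{i_v},\qquad 0\le i_v<q. \tag{5.6}$$

Each is admissible. Indeed, if $\partial A$ meets $W$, both sides of (5.4) vanish. Otherwise $W\subset A^\perp$, and (5.4) follows from (G1).

Every admissible $\nu$ of mass zero is a linear combination of the measures (5.6). To see this, choose a minimal $W$ with $\nu_W\ne0$. By (5.4) it has no component of size at most $h$, so by (G3) it is connected. By minimality, $\nu_W$ is a linear combination of the products over $W$ in (5.6). Subtracting the same combination of the measures (5.6) removes the marginal on $W$. It changes no marginal on a set that does not contain $W$. The family of sets with nonzero marginal therefore shrinks, and we may continue.

Expand $Q_1$ in this way, and let $Q$ be the sum of the terms which charge $\{s>0\}$. On the support of each term $s$ varies by at most $N$, so $Q$ is as required. ∎

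## 6. Removal of the negative mass

The measure $P+\varepsilon Q$ factorizes over separated sets, but it may be negative on $\{-N<s\le0\}$. This layer is very thin compared with $q$. We repair it with auxiliary coordinates of small total range.

We also use the fact that a few bits of a uniformly random subset reveal only the first few moments of its size. This device is familiar from the theory of bounded indistinguishability [2].

**6a. Auxiliary coordinates and flows.** Fix $o\in V$. For each $\tau\subset V$ with $o\in\tau$ and $|\tau|\le6n$, introduce an *auxiliary* coordinate $c_\tau$. Their number $N'$ satisfies $\ln N'\le Cn\ell$. Extend $G$ to a graph $G^+$ on the enlarged set $V^+$ by joining $c_\tau$ to the elements of $\tau$ and to all other auxiliary coordinates. The sum defining $s$ now includes the new coordinates.

Let $F\subset G$ be the Cartesian product of $H_0$ and an expander on $m+r$ points. Its diameter is less than $n$. By (A) and the max-flow min-cut theorem there is an absolute integer $c_0$, bounding the degrees of $F$, with the following property. For every integer $u\geq 1$, each integer vector with sum zero and entries in $[-u,u]$ is the divergence of an integer flow on $F$ bounded by $c_0u$. Put

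$$a_1=2c_0,\qquad a_2=c_0a_1+4,\qquad a_3=c_0(a_2+4),\qquad M=2(c_0a_3+4)q,$$

$$q'=q/N',\qquad d=\lceil Me^{-n^{3/2}}\rceil,\qquad k=2d+1 .$$

The ratio $M/q$ is absolute. For large $n$, and then large $q$, we have $10c_0Nk\le q'$.

Write $\equiv$ for congruence modulo the ideal generated by $(z_v-1)^{d+1}$, $v\in V^+$. Congruent measures give the same integral to every polynomial of degree at most $d$ in each coordinate. Note that $(z_v/z_{v'}-1)^k\equiv0$.

We consider flows on the edges of $F$ and on the *auxiliary edges* from $o$ to the $c_\tau$. Each edge has a narrow and a wide range of integers:

| Edge | Narrow range | Wide range |
|---|---|---|
| edge of $F$ | $[-a_1q,\,a_1q]$ | $[-a_3q,\,a_3q]$ |
| auxiliary edge | $[-q',\,q']$ | $[-2q',\,2q']$ |

By polynomial interpolation there is a linear map $\Lambda_e$ from measures on the wide range to measures on the narrow range which fixes the latter and preserves moments of order less than $k$. Let $\alpha_e$ be uniform on the narrow range, and let $\omega_e$ be uniform on the wide range. For small $\delta>0$,

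$$\beta_e=\alpha_e+\delta(\omega_e-\Lambda_e\omega_e)$$

is a probability law whose support is the whole wide range, and $\Lambda_e\beta_e=\alpha_e$.

Let $\alpha$ and $\beta$ be the laws of the divergence when the edges are independent with these laws. Write $\alpha=\alpha'\alpha''$, where $\alpha'$ comes from $F$ and $\alpha''$ from the auxiliary edges. Put $P_0=P\beta$. Then $\alpha\equiv\beta$, and $G^+$ is a dependency graph for both $\alpha$ and $P_0$. Under $P_0$ we have $s=0$. By the choice of $a_3$,

$$\operatorname{supp}(z^y\alpha'')\subset\operatorname{supp}P_0\quad\text{if } y\in[-a_2q,a_2q]^V,\ s(y)=0. \tag{6.1}$$

Let $\nu$ be one of the laws $\alpha$ and $P_0$. A signed measure $Z$ is *attached to $\nu$* if $Z_V=0$ and $Z_{A\cup B}=\nu_A\otimes Z_B$ for all separated $A,B$ with $A\subset V$. Of two separated sets, at most one contains auxiliary coordinates. Hence $\nu+\varepsilon Z$ then factorizes over all separated pairs.

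**Lemma 5.** *Let $\Theta$ be a signed measure on the integer points of $[-a_2q,a_2q]^V$ with $-2N\le s<0$. There are $Z'$ attached to $P_0$ and $Z$ attached to $\alpha$ such that*

*(a) $Z'\equiv PZ$;*

*(b) $Z'-\Theta\alpha''$ is carried by $\operatorname{supp}P_0$;*

*(c) every point of $\operatorname{supp}Z$ lies in $\operatorname{supp}\alpha$, or in $\operatorname{supp}(z^y\alpha'')$ for some $y\in[-q,q]^V$ with $-2N\le\sum y_v<0$.*

**Proof.** By linearity we may assume that $\Theta=z_o^{-j}\Theta_0$, where $1\le j\le2N$ and $\Theta_0$ is carried by

$$\mathcal B=\{y\in\mathbb Z^V:\ s(y)=0,\ \max|y_v|\le(a_2+1)q\}.$$

*Step 1.* Call $\prod_{v\ne o}(z_v/z_o)^{i_v}$ *reduced* if $0\le i_v<k$ for all $v\in V\setminus\{o\}$. We show that there is a linear combination $\psi$ of reduced monomials such that $\Theta_0-P\psi$ is a linear combination of terms

$$(z_v/z_{v'}-1)^kz^y,\qquad v,v'\in V,\quad y\in\mathcal B. \tag{6.2}$$

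If $y\in\mathcal B$ and $y_{v'}-y_v>2k$, the relation $(z_v/z_{v'}-1)^{2k}z^y$ lets us replace $z^y$ by monomials in $\mathcal B$ with smaller $\sum y_v^2$. Repeating this, we reach monomials whose exponents differ from one another by at most $2k$. Fix one of these, $z^{y^*}$. Multiples of $(z_v/z_o-1)^k$ then bring each of them to a combination of reduced monomials times $z^{y^*}$, without leaving $\mathcal B$.

All the relations used are combinations of terms (6.2). After division by $z^{y^*}$ they lie in the ideal generated by the $(z_v/z_o-1)^k$ in the ring of Laurent polynomials in the $z_v/z_o$. The reduced monomials form a basis of the quotient ring. In that ring $z^{-y^*}P$ is 1 plus a nilpotent element, hence invertible. So $\psi$ can be chosen to make $\Theta_0-P\psi$ reduce to zero. As $P\psi$ is carried by $\mathcal B$, the assertion follows.

*Step 2.* Apart from the auxiliary flows, $P_0$ is generated by the following independent *inputs*: the first $r-1$ shares and the ordering at each site, and the flows on $H$ and on $F$. Assign each input to its site, or to the site of one end of its edge. It then affects only coordinates within distance 1 of that site in $H$.

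A *move* changes one input share, transposes two bits in an ordering, or changes one flow value by 1. A move alters at most four coordinates, and moves connect all possible values of each input.

Suppose that values are prescribed for some of the inputs, called *active*. Let $\delta_u$ be the prescribed point mass for the active inputs at site $u$, and let $\nu_u$ be their usual law. Expand

$$\bigotimes_u\delta_u=\sum_{Y\subset U}\ \bigotimes_{u\in Y}(\delta_u-\nu_u)\otimes\bigotimes_{u\notin Y}\nu_u .$$

In each $Y$ choose a maximal subset $Y'$ with mutual distances at least 3. For $u\in Y'$, write $\delta_u-\nu_u$ as a combination of differences of two point masses one move apart. At all other sites within distance 2 of $Y'$, which include the rest of $Y$, expand into point masses. Thus the prescribed point mass is a linear combination of *pieces*. In a piece, the active inputs at distance more than 2 from $Y'$ have their usual law.

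We use this expansion in two cases.

(i) For a monomial of $\psi$, the active inputs are the flows on $F$. They are given values in the narrow range whose divergence is the exponent of the monomial. The other inputs keep their usual law.

(ii) For a term (6.2), choose values of all inputs which produce $y$, with the flow on $F$ bounded by $c_0(a_2+2)q$. Choose a shortest path in $F$ from $v'$ to $v$. The flows on this path are held at their chosen values, and all other inputs are active. Multiply the output of each piece by $(z_v/z_{v'}-1)^k$. This only shifts the flow along the path, within the wide range.

In both cases the move at $u\in Y'$ alters a nonrandom set $\tau_u$ of at most four coordinates. In case (i) these are the two ends of an edge. In case (ii) all other inputs that affect the sites near $u$ are fixed. Let $\tau$ consist of $o$, the sets $\tau_u$ and, in case (ii), the vertices of the path. Then $|\tau|\le6n$.

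Absorbing the coefficients, we have written $\Theta_0=\sum\zeta$, where each $\zeta$ is the output of a piece and has a set $\tau$ associated with it.

*Step 3.* Define

$$Z'=\sum z_o^{-j}\,(1-z_{c_\tau}^{\,j})\,\alpha''\,\zeta . \tag{6.3}$$

The factor $z_o^{-j}z_{c_\tau}^{\,j}$ shifts one auxiliary flow within its wide range. This proves (b).

We check that each term of (6.3) is attached to $P_0$. Let $A,B$ be separated with $A\subset V$. If $c_\tau\notin B$, the marginal on $A\cup B$ vanishes, and for the same reason so does the marginal on $V$. If $c_\tau\in B$, then $A$ misses $\tau$, and the marginal again vanishes unless $B$ meets every $\tau_u$. In the remaining case (G1) puts the sites of $A$ at distance at least 5 from $Y'$. The inputs that affect $A$ then have their usual law, independently of all others, and they do not affect $B$. This gives the required factorization.

To define $Z$, discard the terms of case (ii), which are congruent to zero. In a term of case (i) we have $\zeta=P\zeta_1$, where $\zeta_1$ is the image under divergence of a product of signed measures on the edges of $F$. Apply $\Lambda_e$ to each factor to obtain $\tilde\zeta\equiv\zeta_1$. Replace each auxiliary $\alpha_e$ by a signed measure on $\{0,\dots,k-1\}$ with the same moments of order less than $k$, to obtain $\tilde\alpha\equiv\alpha''$. Put

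$$Z=\sum z_o^{-j}\,(1-z_{c_\tau}^{\,j})\,\tilde\alpha\,\tilde\zeta .$$

Then (a) holds. The maps $\Lambda_e$ preserve mass and send $\beta_e$ to $\alpha_e$, so the preceding argument shows that $Z$ is attached to $\alpha$.

The terms containing $z_{c_\tau}^{\,j}$ use only flows in the narrow ranges. The remaining terms add up to $z_o^{-j}\tilde\alpha\psi$, because the $\Lambda_e$ fix the point masses prescribed in case (i). This proves (c). ∎

**6b. A probability measure.** Let $\Gamma$ be the uniform measure of mass $\eta/2$ on the integer points of $[-a_2q,a_2q]^V$ with $-2N\le s<0$. Apply Lemma 5 to

$$\Theta=\Gamma-(Q\alpha')\,1_{\{s<0\}}.$$

The measure $Z'+Q\alpha$ equals $Q^+\alpha$ on $\{s>0\}$ and $\Gamma\alpha''$ on $\{s<0\}$. On $\{s=0\}$ it is carried by $\operatorname{supp}P_0$, by (6.1).

By Lemma 5(c), each point of $\operatorname{supp}(QZ)$ lies in $\operatorname{supp}(z^y\alpha'')$ for some $y$ with $\max|y_v|\le(a_2-2)q$ and $-3N<s(y)\le Tq$.

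Those points with $s>0$ lie in $\operatorname{supp}(Q^+\alpha)$. This is clear for the first alternative in (c). For the second we have $y\in[-q,2q]^V$, and by Lemma 4 there is $x\in\operatorname{supp}Q^+$ with $s(x)=s(y)$. Then $y-x$ is the divergence of a flow in the narrow range.

The points with $s<-2N$ can be removed by adding multiples of $\prod_{v\in V}(z_v-1)$. Each such replacement raises $s$ by at least 1 and at most $N$, and raises each coordinate by at most 1. After at most $N$ rounds we obtain a measure $Q_2$ whose part on $\{s<0\}$ is carried by $\operatorname{supp}(\Gamma\alpha'')$, and which agrees with $QZ$ on $\{s\ge0\}$.

Now put

$$P_\varepsilon=P_0+\varepsilon(Z'+Q\alpha)+\varepsilon^2Q_2 . \tag{6.4}$$

This measure has mass 1 and finite support. At each point, the first nonzero coefficient in (6.4) is positive. Hence $P_\varepsilon$ is a probability measure for all small $\varepsilon$.

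**6c. Proof of Lemma 1.** Let $y$ have the law $P_\varepsilon$. Put $m_v=M$ for $v\in V$, and $m_v=4q'$ for auxiliary $v$. All the measures entering (6.4) are carried by $\{|y_v|\le m_v/2\}$.

Replace each coordinate $v$ by $m_v$ zero-one variables, of which a uniformly random subset of size $y_v+m_v/2$ equal 1. Given $y$, these choices are independent. Give each variable a fixed *label*, which is a subset of $V$ of size $\Delta$, using all labels equally often within each coordinate.

Join two variables if their coordinates are equal or adjacent in $G^+$, or if the coordinate of one belongs to the label of the other. The variables at auxiliary coordinates number $4q$ in all. Among the others, a given variable has at most $(3\Delta+1)M$ neighbors of the first kind and $2\Delta M$ of the second. So we may take

$$D=7\Delta M,\qquad t_*=Tq=r\Delta q/20 .$$

Then $t_*\ge rD/C_*$ with $C_*$ absolute.

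The sum $S$ of the variables is $s(y)$ plus a constant $s_*$. By (6.4), relation (3.1) holds with $\pi'$ the image of $Q^++\Gamma$ under $s/t_*$. By Lemma 4 this is within distance $\eta$ of $\pi$.

It remains to verify independence. Take two nonempty separated sets of variables, and let $A,B\subset V^+$ be their sets of coordinates. These are separated in $G^+$. Since $G$ is connected and every auxiliary coordinate is adjacent to $o$, the set $A\cup B$ omits some element of $V$. So multiples of $\prod_{v\in V}(z_v-1)$ have zero marginal on $A\cup B$. On that set $P_\varepsilon$ therefore agrees with $P'+\varepsilon Q'$, where

$$P'=P_0+\varepsilon Z',\qquad Q'=Q(\alpha+\varepsilon Z).$$

Both $P'$ and $\alpha+\varepsilon Z$ factorize over $A$ and $B$.

If $A\cap V$ and $B\cap V$ both have at most $h$ elements, the marginal of $Q$ on their union vanishes, because $Q$ is admissible and has mass zero. Then $Q'_{A\cup B}=0$, and independence follows.

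Otherwise we may suppose that $|B\cap V|>h$. By (G3), $|A\cap V|\le h$, so admissibility gives

$$Q'_{A\cup B}=\big(P(\alpha+\varepsilon Z)\big)_A\otimes Q'_B . \tag{6.5}$$

The label of each variable in the first set misses $B$. The proportion of such labels is at most $(1-h/N)^\Delta\le e^{-n^{3/2}}$. The first set therefore contains at most $d$ variables from each coordinate. Its conditional probabilities given $y$ are thus polynomials of degree at most $d$ in each $y_v$.

By Lemma 5(a) and $\alpha\equiv\beta$, we have $P(\alpha+\varepsilon Z)\equiv P'$. Hence, in computing the joint law of the two sets of variables, we may replace the first factor in (6.5) by $P'_A$. That joint law is then the one obtained from

$$P'_A\otimes(P'+\varepsilon Q')_B ,$$

and so it is a product. This completes the proof of Lemma 1, and with it the proofs of Theorems 1, 2 and 3. ∎
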